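# Almost Optimal Training Time for Strongly Convex Federated Learning with Payload-Limited Transporters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) can run without a communication infrastructure if mobile transporters carry information among the clients. We ask how long training must take when the routes, the messages and the algorithm can all be chosen freely. We consider smooth convex client losses, a ridge regularizer giving condition number $\kappa$, and free local computation. There are $N$ clients in an arbitrary metric and $K$ transporters, and each dataset fills $\ell$ payloads. We give a packing quantity $\Psi$ and an algorithm, FedHaul, that trains in time $\Psi$ up to a factor $\kappa^{\delta}\,\mathrm{polylog}$, for every fixed $\delta>0$. Conversely, every randomized protocol needs time $\Omega(\Psi)$ in the worst case, provided that high accuracy is required and that payloads and datasets have at least about $\kappa^{3/2}$ bits. For one transporter on a square grid of diameter $D$,
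$$\Psi=\Theta\Big(D\big[\sqrt N+\min\{\sqrt\kappa,\ (\kappa N)^{1/4}\sqrt\ell,\ N\ell\}\big]\Big).$$
The first regime is attained by carrying only models and gradients. The second moves raw data of random clients to hubs, and can be polynomially faster than both the first regime and full centralization.

## I. Introduction

In FL, clients train a common model by exchanging model updates in place of their data. Most algorithms assume that this exchange takes place over a network. For regions that have none, Bian, Shen and Xu [1], [2] proposed FedEx, in which transporters such as UAVs carry models along fixed travelling-salesman tours. They proved convergence for non-convex losses and chose the tours to minimize their convergence bound.

Minimizing an upper bound for one algorithm does not show what the transporters can achieve. Routes could change over time, and most trips could skip most clients. A transporter also has storage, so it could move a dataset once and never revisit its owner. Finally, clients have long idle periods in which to compute. A lower bound should therefore allow arbitrary computation and arbitrary messages.

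Existing theory does not cover these possibilities. Optimal time complexities are known for static networks [3], [4], where links work in parallel and lower bounds restrict how iterates are formed. Arjevani and Shamir [5] make a similar restriction and ask for multi-round bounds without it. Finite-sum theory [6], [7] counts gradient evaluations, and bit-complexity results such as [8] count communication, but neither accounts for travel. The closest algorithms use stored samples to reduce the number of full gradients [9], [10].

This paper determines the training time in the strongly convex case, up to a factor $\kappa^\delta\,\mathrm{polylog}$, when travel is the only cost. Our contributions are as follows.

- We propose FedHaul, which reduces training to gradient queries on polylogarithmically many fixed random samples of clients. A sample of size $b$ is queried about $\sqrt{\kappa/b}$ times (Theorem 1).
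- We design hubs and routes that serve these queries in time about $\Psi$, for every metric and fleet size (Theorem 2).
- We prove an $\Omega(\Psi)$ lower bound against all protocols, at high accuracy and for sufficiently large payloads and datasets (Theorem 3).
- We evaluate $\Psi$ on a line and a grid, where the rates $\kappa^{1/3}$ and $\kappa^{1/4}$ appear. In the plane, one transporter attains about $D(\sqrt N+\sqrt\kappa)$ without moving any data. Accelerated gradient descent over full tours of the grid takes about $D\sqrt{N\kappa}$.

## II. Problem Formulation

The *sites* are a server $0$ and clients $1,\dots,N$. Flying from site $i$ to site $j$ takes $D_{ij}$ time slots, where $(D_{ij})$ is an integer-valued metric of diameter $D$. There are $K$ transporters, initially at the server, and each carries a payload of $B$ bits.

Client $i$ holds a dataset of $s$ bits, and we put $\ell=s/B$. A *task* is a publicly known rule that turns the dataset of each client $i$ into a loss $f_i:\mathbb R^d\to\mathbb R$. The objective is
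$$f(x)=\frac1N\sum_{i=1}^N f_i(x)+\frac{\|x\|^2}{2\kappa},\qquad \kappa\ge1 .$$

**Assumption 1 (Smoothness and Convexity).** Each $f_i$ is convex and has a $1$-Lipschitz gradient.

**Assumption 2 (Bounded Initial Gradient).** $\|\nabla f_i(0)\|\le1$ for all $i$.

**Assumption 3 (Model Size).** $d\le B$.

The constants in the first two assumptions can be set to one by rescaling. No similarity between clients is assumed.

In each slot of a *protocol*, every site decides which of the transporters present depart, where they go and what they carry. The decision may be any function of the site's data, the flights it has received so far, and shared randomness. Computation and storage at sites are free. For $\varepsilon\in(0,1]$, the protocol *trains in time $T$* if, for all datasets, the server outputs at slot $T$ a point $\hat x$ with $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $2/3$.

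Let $\mathrm{MST}$ be the length of a minimum spanning tree of the sites, and let
$$\Delta=D+\mathrm{MST}/K .$$
Up to constants, $\Delta$ is the optimal round length of FedEx-Sync [1].

A *$(\rho,m,n)$-packing* consists of $m\ge2$ sets of $n$ clients each, any two of which are at distance at least $\rho>0$. Its value is
$$\psi(\rho,m,n)=\rho\max_{q\in\{1,\dots,n\}}\min\left\{\Big(1+\frac mK\Big)\sqrt{\frac{\kappa n}{Nq}},\ \frac{mq\ell}{K}\right\}. \tag{1}$$
If each set contains $q$ distinct datasets, the first term is the cost of iterating among the sets, and the second is the cost of carrying those datasets out. We define
$$\Psi=\Delta+\max_{\text{packings}}\psi ,$$
where an empty maximum is zero, and write $\Psi_\infty$ for its value at $\ell=\infty$. Doubling a spanning tree gives a tour through the $m$ sets, so every packing satisfies
$$m\rho\le2\,\mathrm{MST}. \tag{2}$$

Logarithms are in base two, and $W=2N\kappa d/\varepsilon$. The algorithm has a fixed integer parameter $J\ge1$. In Sections III–V, constants may depend on $J$, and $\tilde O$ hides a constant power of $\log(WD)$.

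## III. FedHaul: FL via Reused Client Samples

For a multiset $S$ of clients, let $f_S$ be the average of their losses. A *query to $S$* asks for $\nabla f_S(x)$. FedHaul runs at one coordinating site and uses the transporters to answer its queries. Moving a dataset pays off only if that dataset is queried often, so the algorithm is built to return to the same few samples.

### A. The Sample Tree

Set
$$\beta=2\kappa^{1/J},\qquad \lambda_j=\beta^j/\kappa,\qquad b_j=\lceil 32/\lambda_j\rceil .$$
The root of the tree, at level $0$, is the set of all clients. A node $S$ at level $j<J$ has $k_j=O(\log W)$ children. Each child consists of $b_{j+1}$ independent uniform draws from $S$. The tree is drawn once.

The job of a level-$j$ node is to approximate
$$\mathrm{prox}_{S,j}(y)=\arg\min_x\ f_S(x)+\tfrac{\lambda_j}2\|x-y\|^2 .$$
This map is $1$-Lipschitz, and $\|\mathrm{prox}_{S,j}(y)\|\le\kappa+\|y\|$. At the root, its value at $y=0$ is the minimizer of $f$.

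### B. The Recursive Solver

At level $J$, the routine $\mathrm{Solve}_J(S,y)$ starts from zero and performs $O(\log W)$ iterations of $x\leftarrow y-\nabla f_S(x)/\lambda_J$.

For $j<J$, the routine $\mathrm{Solve}_j(S,y)$ starts from $x_0=u_0=0$. It performs $O(\sqrt\beta\log W)$ iterations of
$$
\begin{aligned}
w_t&=\big(y+(\beta-1)u_t\big)/\beta,\\
x_{t+1}&=\mathrm{Round}_t\big(\mathrm{Inner}(w_t)\big),\\
u_{t+1}&=x_{t+1}+\tfrac{\sqrt\beta-1}{\sqrt\beta+1}(x_{t+1}-x_t),
\end{aligned}\tag{3}
$$
and returns the last $x_t$. The two subroutines are as follows.

- $\mathrm{Inner}(w)$ starts from $z_0=0$ and uses the children $S_1,\dots,S_{k_j}$ of $S$ in turn:
$$z_l=\mathrm{Solve}_{j+1}\Big(S_l,\ w-\frac{\nabla f_S(z_{l-1})-\nabla f_{S_l}(z_{l-1})}{\lambda_{j+1}}\Big). \tag{4}$$
If $\|z_l\|$ exceeds a fixed radius $R_j$, then $z_l$ is reset to zero. The routine returns $z_{k_j}$.
- $\mathrm{Round}_t$ rounds to a grid of spacing $\eta_j/\sqrt d$. Each node and each $t$ has its own independent uniform grid shift. Rounding moves a point by at most $\eta_j$. By a union bound over coordinates, two fixed points $x,x'$ are rounded differently with probability at most $d\|x-x'\|/\eta_j$.

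The loop (3) is accelerated proximal iteration, as in Catalyst [11], and (4) is a DANE-type correction [12]. Nested samples appear in [13], and the recursion resembles recursive preconditioning [14]. Reusing randomness through random rounding goes back to Saks and Zhou [15]. Jin et al. [10] developed sample reuse across the outer iterations of variance-reduced methods.

There are two versions. **FedHaul-Grad** leaves every dataset with its owner. **FedHaul-Data** first copies some datasets of each sample to hubs, and then answers that sample's queries by visiting only the hubs.

## IV. Convergence Analysis

### A. One Correction Step

The first lemma uses a replace-one stability argument, in the spirit of [16].

**Lemma 1.** Fix $S$, $w$ and $z$. Let $F=f_S+\frac\lambda2\|\cdot-w\|^2$ and $\mathcal G=F-\min F$. Let $S'$ consist of $b\ge32/\lambda$ independent uniform draws from $S$, and let $z^+$ minimize
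$$f_{S'}(x)+\langle\nabla f_S(z)-\nabla f_{S'}(z),x\rangle+\tfrac\lambda2\|x-w\|^2 .$$
Then $\mathbb E\,\mathcal G(z^+)\le\mathcal G(z)/4$.

*Proof.* Let $x^*$ minimize $F$, and put
$$h_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle .$$
Each $h_i$ is nonnegative and $1$-smooth, so
$$\|\nabla h_i\|^2\le2h_i,\qquad h_i(x')\le2h_i(x)+\|x'-x\|^2. \tag{5}$$
Also $\mathcal G(x)=h_S(x)+\frac\lambda2\|x-x^*\|^2$. Up to a constant, the function minimized by $z^+$ is
$$h_{S'}(x)+\tfrac\lambda2\|x-x^*\|^2-\langle\xi,x-x^*\rangle,\qquad \xi=\nabla h_{S'}(z)-\nabla h_S(z).$$
At $x^*$ it has value zero and gradient $-\xi$. Hence its minimum is at most zero and $\|z^+-x^*\|\le\|\xi\|/\lambda$. By (5), $\mathbb E\|\xi\|^2\le2h_S(z)/b$. With $U=\mathbb E\,h_{S'}(z^+)$, we obtain
$$U+\tfrac\lambda2\mathbb E\|z^+-x^*\|^2\le\mathbb E\|\xi\|^2/\lambda\le h_S(z)/16. \tag{6}$$

It remains to bound $V=\mathbb E\,h_S(z^+)$. Replace the first draw $i$ by an independent draw $i'$, and let $z'$ be the new minimizer. By symmetry, $V=\mathbb E\,h_i(z')$ and $U=\mathbb E\,h_i(z^+)$. Strong convexity gives
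$$\lambda b\|z'-z^+\|\le\|\nabla h_{i'}(z^+)-\nabla h_i(z^+)-\nabla h_{i'}(z)+\nabla h_i(z)\| .$$
Both parts of (5) now yield $V\le2U+(V+U+2h_S(z))/128$. Thus $V\le3U+h_S(z)/16$, and (6) gives $\mathbb E\,\mathcal G(z^+)\le h_S(z)/4\le \mathcal G(z)/4$. ∎

### B. The Virtual Sequence

Lemma 1 requires a starting point independent of the sample, whereas FedHaul reuses its samples. To handle this, define the *virtual sequence* by replacing $\mathrm{Inner}(w_t)$ in (3) with $\mathrm{prox}_{S,j+1}(w_t)$, keeping the same grid shifts. Given $S$ and $y$, this sequence is independent of everything below $S$ in the tree.

**Lemma 2.** With $x^*=\mathrm{prox}_{S,j}(y)$, the virtual sequence satisfies
$$\|x_t-x^*\|\le\sqrt{2\beta}\,e^{-t/(2\sqrt\beta)}\|x^*\|+3\beta\eta_j .$$

*Proof.* Let $\gamma=(\beta-1)\lambda_j$, and consider the Moreau envelope
$$E(u)=\min_x\ f_S(x)+\tfrac{\lambda_j}2\|x-y\|^2+\tfrac\gamma2\|x-u\|^2 .$$
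It is $\gamma$-smooth and $(\gamma/\beta)$-strongly convex, with minimizer $x^*$. Moreover $\mathrm{prox}_{S,j+1}(w_t)=u_t-\nabla E(u_t)/\gamma$. Without rounding, the iteration is therefore Nesterov's method on $E$. From any state, one step of that method multiplies the potential
$$\Phi=E(x)-E(x^*)+\frac\gamma{2\beta}\big\|u+\sqrt\beta(u-x)-x^*\big\|^2$$
by at most $1-1/\sqrt\beta$; see [17].

Rounding moves $x$ by at most $\eta_j$, and hence moves $u+\sqrt\beta(u-x)$ by at most $\sqrt\beta\eta_j$. The function $\sqrt{E-E(x^*)}$ is $\sqrt{\gamma/2}$-Lipschitz, so rounding increases $\sqrt\Phi$ by at most $\sqrt\gamma\eta_j$. Consequently
$$\sqrt{\Phi_t}\le e^{-t/(2\sqrt\beta)}\sqrt\gamma\|x^*\|+2\sqrt{\beta\gamma}\,\eta_j .$$
Finally, $\|x_t-x^*\|^2\le2\beta\Phi_t/\gamma$. ∎

### C. Convergence Bound

**Theorem 1.** Under Assumptions 1 and 2, the parameters can be chosen so that the following hold.

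1. With probability at least $15/16$, the root call at $y=0$ returns a point within $\varepsilon/4$ of the minimizer of $f$.
2. The tree has $\tilde O(1)$ nodes. The root is queried $\tilde O(\sqrt\beta)$ times. Each node at level $j\ge1$ is queried $\tilde O(\sqrt{\beta\kappa/b_j})$ times.
3. All query points have norm $W^{O(1)}$. Each answer may be replaced by a fixed function of $(S,x)$ with error at most $W^{-C}$, for a sufficiently large constant $C$.

*Proof.* Call a quantity *polynomial* if it is $W^{O(1)}$. We prove the following claim by downward induction on $j$. For every constant $a$, the parameters at levels $j,\dots,J$ can be chosen so that, for all fixed $S$ and $\|y\|\le W^a$, item 3 holds and
$$\Pr\big[\|\mathrm{Solve}_j(S,y)-\mathrm{prox}_{S,j}(y)\|>W^{-a}\big]\le W^{-a}. \tag{7}$$
The probability is over the shifts at $S$ and all randomness below $S$.

At level $J$ the iteration is a contraction with factor $1/\lambda_J\le1/2$, which proves the claim.

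For $j<J$, take $\eta_j=W^{-a}/(6\beta)$. By Lemma 2, the virtual sequence has error at most $W^{-a}$ after $O(\sqrt\beta\log W)$ steps, and all its points $w_t$ have polynomial norm. Choose a polynomial $R_j$ exceeding $2(\kappa+\|w_t\|)$ for all these points. Because of the reset rule, all real iterates and all arguments in (4) also have polynomial norm. Apply the induction hypothesis with a constant $a'$ large enough to cover these arguments. We will enlarge $a'$ below, which does not affect $R_j$ or $\eta_j$.

Condition on the shifts that determine one virtual point $w=w_t$, and consider $\mathrm{Inner}(w)$. Use the notation of Lemma 1 with $\lambda=\lambda_{j+1}$. The point $z_{l-1}$ depends only on the first $l-1$ children and their subtrees, so it is independent of $S_l$. Given $S_l$, the argument in (4) is independent of the randomness used by $\mathrm{Solve}_{j+1}(S_l,\cdot)$.

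Thus, except with probability $W^{-a'}$, this call returns a point within $2W^{-a'}$ of the point $z^+$ of Lemma 1. Here we take the query error to be at most $W^{-a'}/(2\kappa)$. A reset cannot increase $F$, because
$$F(x)-F(0)\ge\tfrac\lambda2\|x\|^2-(1+\lambda\|w\|)\|x\|>0\quad\text{for }\|x\|>R_j .$$
Let $\mathcal E_l$ be the event that the first $l$ calls succeed. Since $\mathcal G(x')\le2\mathcal G(x)+(1+\lambda)\|x'-x\|^2$, Lemma 1 gives
$$\mathbb E[\mathcal G(z_l)1_{\mathcal E_l}]\le\tfrac12\mathbb E[\mathcal G(z_{l-1})1_{\mathcal E_{l-1}}]+4(1+\lambda)W^{-2a'} .$$
The initial gap is polynomial. For a suitable $k_j=O(a'\log W)$, strong convexity therefore gives
$$\mathbb E\big[\|z_{k_j}-\mathrm{prox}_{S,j+1}(w)\|\,1_{\mathcal E_{k_j}}\big]=O(\sqrt\kappa\,W^{-a'}).$$
The shift of $\mathrm{Round}_t$ is independent of both points. They are rounded differently with probability at most
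$$k_jW^{-a'}+O(d\sqrt\kappa\,W^{-a'}/\eta_j).$$
For large $a'$, these probabilities sum over $t$ to at most $W^{-a}$. If no disagreement occurs at a virtual point, the real and virtual sequences coincide. This proves the claim, and $a=4$ at the root gives items 1 and 3.

Each call makes $\tilde O(\sqrt\beta)$ calls to children and $\tilde O(\sqrt\beta)$ queries to its own node and its children. A level-$j$ node is therefore queried $\tilde O(\beta^{(j+1)/2})$ times. Since $\beta^j=\kappa\lambda_j=O(\kappa/b_j)$, item 2 follows. ∎

## V. Hub Assignment and Route Design

We now show that the packing values pay for all the queries.

### A. A Hierarchy of Clusters

Let $\rho_0$ be the smallest radius of a client-centered ball containing at least $N/8$ clients. The center $o$ of such a ball is the coordinator. Put $\alpha=4\log N+5$. We use the ball-growing construction of network decompositions [18].

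**Lemma 3.** There are nested partitions of the clients at levels $t=0,1,\dots,O(\log 2D)$, from singletons to a single cluster, with the following properties.

1. Level-$t$ clusters have diameter at most $\alpha^t$. They can be colored with at most $\alpha$ colors so that clusters of the same color are at distance at least $\alpha^{t-1}$.
2. Every level-$t$ cluster not containing $o$ is at distance at least $\alpha^{t-1}$ from $o$.
3. If $n\ge1$ clients are at distance at least $\rho>0$ from $o$, then there is a $(\rho/(2\alpha^2),\,2,\,\lceil n/8\rceil)$-packing.

*Proof.* At level $0$, use one color. To build level $t$, form a graph on the level-$(t-1)$ clusters, joining two if their distance is less than $\alpha^{t-1}$. Weight each vertex by its number of clients.

Grow a ball in the graph of available vertices, to the first radius $h\ge1$ at which one more step at most doubles the weight. Make this ball a new cluster, and set its available neighbors aside. Repeat until no vertex is available. These clusters are nonadjacent and contain at least half the weight. Give them one color, and repeat with a new color on the vertices set aside.

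At most $\log N+1$ colors are used. Also $h\le\log N+1$, so the diameters are at most $(4h+1)\alpha^{t-1}\le\alpha^t$. Centering the very first ball at the cluster of $o$ gives item 2, which also bounds the number of levels.

For item 3, if $\rho\ge2\rho_0$, use the $n$ clients and the ball of radius $\rho_0$ around $o$. If $\rho<2\rho_0\le2$, split the clients into two nearly equal sets. Otherwise, take the largest $t$ with $\alpha^t<\rho_0$. Every level-$t$ cluster has fewer than $N/8$ clients, and the first color covers at least $N/2$. Its clusters can thus be divided into two groups of at least $N/8$ clients each. Their distance is at least $\alpha^{t-1}\ge\rho/(2\alpha^2)$. In each case, trim the two sets to size $\lceil n/8\rceil$. ∎

### B. Choosing the Hubs

A *sweep* of a set of hubs is a collection of at most $K$ simultaneous tours from $o$ that visit all of them. If the hubs lie within distance $R$ of $o$ and are spanned by a tree of length $Z$, splitting the doubled tree gives a sweep of duration at most $2Z/K+2R$ [19].

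The next lemma uses the threshold rule of rent-or-buy network design [20]: data moves until so much has gathered that visiting it is cheaper.

**Lemma 4.** Let $b\ge1$ and $r=\sqrt{\kappa/b}$. Let $S$ be a random set of clients with $\Pr[i\in S]\le b/N$ for all $i$. The datasets of $S$ can be copied to hubs in time $H(S)$, after which a sweep takes time $\sigma(S)$, with
$$\mathbb E[H(S)+r\sigma(S)]=\tilde O(\Psi).$$
Without moving any dataset, the same holds with $\Psi_\infty$.

*Proof.* We may assume $b\le N$, since replacing a larger $b$ by $N$ only increases $r$.

*Step 1: two sums controlled by $\Psi$.* For a set $A$ of $n$ clients and a load $u>0$, put $\nu=nb/N$. Since $|S\cap A|$ is a nonnegative integer with mean at most $\nu$,
$$\mathbb E\min\{r,u|S\cap A|\}\le g_u(n):=\min\{r,\ r\nu,\ u\nu\}.$$
Taking $q=\lceil\nu\rceil\le n$ in (1) shows that every $(\rho,m,n)$-packing satisfies
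$$\rho\, m\,g_\ell(n)\le2K\Psi,\qquad \rho\,g_{\ell/K}(n)\le2\Psi. \tag{8}$$
We also have $g_u(\lceil n/8\rceil)\ge g_u(n)/8$. By Lemma 3, if $n$ clients are at distance at least $\rho$ from $o$, then
$$\rho\,g_\ell(n)=O(\alpha^2K\Psi),\qquad \rho\,g_{\ell/K}(n)=O(\alpha^2\Psi). \tag{9}$$

Let $\mathcal P_t$ be the set of level-$t$ clusters not containing $o$, and let $S_\rho=\{i\in S:D_{oi}\ge\rho\}$. Define
$$Z_1=\sum_t\sum_{A\in\mathcal P_t}\alpha^{t+1}\min\{r,\ell|S\cap A|\},\qquad Z_2=\sum_{\rho=1,2,4,\dots}\rho\min\{r,\ell|S_\rho|/K\}.$$
By (9), $\mathbb EZ_2=\tilde O(\Psi)$.

For $Z_1$, fix a level and a color, and list the clusters of $\mathcal P_t$ with that color as $A_1,A_2,\dots$ in decreasing size. Inequality (9) handles $A_1$. For $m\ge2$, the first $m$ clusters contain an $(\alpha^{t-1},m,|A_m|)$-packing, so (8) gives $\alpha^{t-1}g_\ell(|A_m|)\le2K\Psi/m$. Summing over $m$, colors and levels gives $\mathbb EZ_1=\tilde O(K\Psi)$.

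*Step 2: the hubs.* Let $R\in\{1,2,4,\dots\}$ be the largest value with $\ell|S_R|\ge rK$, and let $R=0$ if there is none. Call $i\in S$ *near* if $D_{oi}<2R$, and *far* otherwise. The definition of $R$ gives
$$rR+\frac\ell K\sum_{i\text{ far}}D_{oi}\le2Z_2. \tag{10}$$
A cluster is *heavy* if its near clients hold at least $r$ payloads of data. Its *representative* is $o$ if it contains $o$, otherwise a near client if it has one, and otherwise any member.

Datasets move up the hierarchy from representative to representative. A near dataset stops at its first cluster that is heavy or contains $o$. A far dataset continues to $o$. The hubs are $o$ and the representatives of heavy clusters.

The parent of a heavy cluster is heavy. Joining the representative of each heavy cluster in $\bigcup_t\mathcal P_t$ to that of its parent therefore connects the hubs, with total length at most $Z_1/r$. All hubs are within $2R$ of $o$. Hence $r\sigma(S)=O(Z_1/K+Z_2)$.

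*Step 3: moving the data.* Process the levels in order. A cluster $A\in\mathcal P_t$ needs at most
$$\min\{r,\ell|S\cap A|\}+\ell\,|\{i\in A:i\text{ far}\}|+1$$
round trips to its parent's representative. Each has length at most $2\min\{\alpha^{t+1},D\}$.

Over all levels, the first terms contribute length at most $2Z_1$. By Lemma 3(2), the second terms contribute $O(\alpha^2\ell\sum_{i\text{ far}}D_{oi})$, which is $\tilde O(KZ_2)$ by (10). The third terms contribute $\tilde O(\mathrm{MST})$, by (2) applied to $o$ and the representatives of each color in $\mathcal P_t$.

At each level, insert the round trips into a tour of all sites. Split the resulting walk into $K$ pieces without cutting a round trip or a flight. The level then takes $O(\Delta)$ plus $1/K$ times the total length of its round trips. Thus $H(S)=\tilde O(Z_1/K+Z_2+\Delta)$, and taking expectations proves the bound.

For the last statement, run the argument with $\ell=\infty$, reading $\infty\cdot0$ as $0$. Every sampled client other than $o$ is then near and forms a heavy singleton, so no dataset moves. ∎

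### C. Training Time

**Theorem 2.** For every $\delta>0$ there is a constant $C_\delta$ such that, under Assumptions 1–3, FedHaul-Data trains in time
$$C_\delta\,\kappa^\delta\log^{C_\delta}(2N\kappa dD/\varepsilon)\cdot\Psi .$$
FedHaul-Grad satisfies the same bound with $\Psi_\infty$ in place of $\Psi$.

*Proof.* Take $J=\lceil1/(2\delta)\rceil$, so that $\sqrt\beta\le\sqrt2\kappa^\delta$.

By Theorem 1, a query can be answered by rounding the query point and each client gradient to $O(\log W)$ bits per coordinate and summing exactly. Since $d\le B$, a sweep carries one bit of every coordinate. The point is distributed in $O(\log W)$ sweeps. The sums are collected in $O(\log W)$ more, least significant bits first, with the hubs keeping the carries.

Root queries use sweeps of all clients, each of duration $O(\Delta)$. In any other node, each draw is marginally uniform on the clients, so Lemma 4 applies with $b=b_j$. By the query counts in Theorem 1, each of the $\tilde O(1)$ nodes costs expected time $\tilde O(\sqrt\beta\Psi)$.

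Reaching $o$ and delivering the output to the server, with rounding error at most $\varepsilon/4$, takes time $\tilde O(D)$. Since $f$ is $2$-smooth, a successful run gives $\|\nabla f(\hat x)\|\le\varepsilon$. Stopping at ten times the bound on the expected time makes the failure probability at most $1/10+1/16<1/3$. ∎

## VI. Lower Bound for All Protocols

We embed pointer chasing [21] in smooth convex losses. Splitting the objective into orthogonal chains follows [7]. Charging two-party communication to cuts follows [22], and turning distance into a limit on rounds follows [23].

### A. Pointer Chasing with Polynomials

Let $\mathbb F$ be the field with $2^w$ elements. Alice holds $P_1,\dots,P_q$ and Bob holds $P'_1,\dots,P'_q$. These are independent uniform polynomials over $\mathbb F$ of degree less than $M$. For each instance $e$, put $v_{e,0}=0$ and
$$v_{e,j}=P_e(v_{e,j-1})\ \ (j\text{ odd}),\qquad v_{e,j}=P'_e(v_{e,j-1})\ \ (j\text{ even}).$$
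In a *round*, both players simultaneously send a prefix-free message. They may share randomness.

We adapt the density-restoring method of [24], which was applied to pointer chasing in [25]. Using polynomials makes the bound linear in the input length.

**Lemma 5.** Suppose $M\ge100r$ and $2^{w/2}\ge100rM$. A protocol with at most $r-1$ rounds and expected length at most $qMw/100$ announces all of $v_{1,r},\dots,v_{q,r}$ correctly with probability at most $1/10$.

*Proof.* Pad the protocol to $r-1$ rounds, and include the shared randomness in the public history. We add announcements to each round. Throughout, the inputs are uniform on a product set given the history. Each polynomial has a set of *fixed arguments*, initially empty, and is *exhausted* once that set has size $M$.

In round $j$, the owner of step $j$ also announces all $v_{e,j}$. Each player then repeats the following operation for as long as possible. Take the first triple $(P,v,y)$ such that $P$ is one of that player's unexhausted polynomials, $v$ is not fixed for $P$, and $P(v)=y$ has conditional probability greater than $2^{-w/2}$. Announce whether $P(v)=y$, and if so, fix $v$. This terminates, since each answer either fixes an argument or excludes an input.

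Let $u$ be the final total number of fixed arguments. At most a $2^{-wu}$ fraction of inputs is consistent with the history. The conditional entropies of all announcements therefore have expected sum at least $w\,\mathbb Eu$.

A question with yes-probability $p>2^{-w/2}$ has entropy at most $p(w/2+2)$, and there are exactly $u$ yes-answers. Hence
$$w\,\mathbb Eu\le qMw/100+qrw+(w/2+2)\,\mathbb Eu .$$
Since $w\ge8$, this gives $\mathbb Eu\le0.08\,qM$. Some instance $e$ therefore has an exhausted polynomial with probability at most $0.08$.

Call $v_{e,j}$ *fresh* if, at the end of round $j$, the polynomial to be applied next is unexhausted and does not have $v_{e,j}$ as a fixed argument. The initial pointer is fresh. If $v_{e,j-1}$ is fresh, then given the history before round $j$, every value of $v_{e,j}$ has probability at most $2^{-w/2}$. Given that history, $v_{e,j}$ is also independent of the other player's announcements in round $j$. It thus lands in that player's fixed set with probability at most $M2^{-w/2}$.

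If $v_{e,r-1}$ is fresh, the announced answer is correct with probability at most $2^{-w/2}$. The total success probability is at most $0.08+rM2^{-w/2}<1/10$. ∎

### B. A Convex Embedding

Put $\tau=1/(64r)$. Choose unit vectors $c(v)$, $v\in\mathbb F$, with $|\langle c(v),c(v')\rangle|\le\tau$ for $v\ne v'$. Random sign vectors and Hoeffding's inequality provide them in dimension $O(r^2w)$. For a polynomial $P$, let
$$\mathcal C(P)=\mathrm{conv}\big(\{0\}\cup\{(c(v),c(P(v))):v\in\mathbb F\}\big).$$
For $x=(x_1,\dots,x_r)$, with $x_0=c(0)$ held fixed, define
$$\phi_P(x)=\tfrac12\sum_{j\text{ odd}}\mathrm{dist}^2\big((x_{j-1},x_j),\mathcal C(P)\big).$$
Define $\phi'_{P'}$ in the same way using even $j$. Within each sum, the terms use disjoint variables. Both functions are therefore convex and $1$-smooth. At zero, only the term $j=1$ can have a nonzero gradient, and its norm is at most one.

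**Lemma 6.** Let $r\le\sqrt{p\kappa}/32$, and let $v_0,\dots,v_r$ be the pointers of $(P,P')$. Suppose $\hat x$ is within $1/10$ of the minimizer of $p(\phi_P+\phi'_{P'})+\|\cdot\|^2/(2\kappa)$. Then $c(v_r)$ is the unique codeword nearest to $\hat x_r$.

*Proof.* Let $x$ be the minimizer, and let $d_j$ be the distance in term $j$ at $x$. All distances vanish at $(c(v_1),\dots,c(v_r))$. Comparing objective values gives $\sum d_j^2\le r/(p\kappa)$, and hence $\sum d_j\le1/32$.

The linear functional $(y,y')\mapsto\langle c(v_{j-1}),y\rangle-\langle c(v_j),y'\rangle$ has norm $\sqrt2$. It is at most $2\tau$ on every generator of the convex set in term $j$. Therefore
$$\langle c(v_{j-1}),x_{j-1}\rangle-\langle c(v_j),x_j\rangle\le2\tau+\sqrt2\,d_j .$$
Summing gives $\langle c(v_r),x_r\rangle\ge1-(1+\sqrt2)/32$. Also $\|x_r\|\le1+d_r\le33/32$. These inequalities imply $\|x_r-c(v_r)\|<1/2$. Distinct codewords are at distance at least $\sqrt{2-2\tau}>1.4$, which proves the claim. ∎

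### C. Time Bound

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Suppose
$$\varepsilon\le\frac1{10N\kappa},\qquad \min\{s,B\}\ge C\kappa^{3/2}\log(2NK\kappa sD). \tag{11}$$
Then, on every metric, there is a task satisfying Assumptions 1–3 for which every protocol needs time at least $c\Psi$.

*Proof.* It suffices to give one task requiring $\Omega(\Delta)$ and, for each packing, one requiring $\Omega(\psi)$. Let $T$ be the training time. We may assume that every flight lands by time $T$, so the total flight length is at most $KT$.

*Step 1: the term $\Delta$.* Take $d=1$ and $f_i(x)=-z_ix$, where $z_i$ is the first bit of client $i$'s dataset. The all-zero input and the input with only $z_i=1$ have no correct output in common. On the all-zero input, each client must therefore be visited with probability at least $1/3$. In particular, $T\ge D/2$.

Root a minimum spanning tree at the server, and let $e_i$ be the length of the parent edge of $i$, as in Bird's allocation [26]. The flights, together with the parent edges of unvisited clients, connect all sites. Thus $KT\ge\sum_{i\text{ visited}}e_i$. Taking expectations gives $KT\ge\mathrm{MST}/3$.

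*Step 2: the task for a packing.* Fix a $(\rho,m,n)$-packing and a maximizing $q$ in (1). Put
$$p=\lfloor n/q\rfloor/N\ge n/(2Nq),\qquad r=\lfloor\sqrt{p\kappa}/32\rfloor .$$
If $r$ or $q\ell$ is below a fixed constant, then $\psi=O(\rho+\rho m/K)=O(\Delta)$ by (2), and Step 1 suffices. We may thus assume that both exceed a large constant. Then $\sqrt{\kappa n/(Nq)}=O(r)$.

Set $w=\lceil2\log(100rs)\rceil$ and $M=\lfloor s/w\rfloor$. For large $C$, condition (11) makes $M/r$ as large a constant as we need, and $Mw\ge s/2$. In particular, Lemma 5 applies.

Arrange the sets of the packing into $\lfloor m/2\rfloor$ pairs $(A,A')$. In each paired set, select $q$ disjoint groups of $\lfloor n/q\rfloor$ clients. Give the $e$-th groups of $A$ and $A'$ their own common block of coordinates. A client in one of these groups reads a polynomial $P$ from its dataset. Its loss on the block is $\phi_P$ if it lies in $A$, and $\phi'_P$ if it lies in $A'$. All other losses are zero.

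Since $mqr^2\le\kappa mn/N\le\kappa$, the dimension is $O(mqr^3w)=O(\kappa^{3/2}w)$, which is at most $B$ by (11).

Draw one independent uniform polynomial for each group, and give it to all the group's members. Every block of $f$ then has the form in Lemma 6. A correct output is within $\kappa\varepsilon\le1/10$ of the minimizer, so it reveals all final pointers.

*Step 3: two cuts with few crossings.* For a pair $(A,A')$ and $0\le a<\rho/2$, let $U_a$ be the set of sites within distance $a$ of $A$. Let $X_A(a)$ count the flights between $U_a$ and its complement.

A site is at distance less than $\rho/2$ from at most one set of the packing. A flight from $i$ to $j$ therefore contributes at most $2D_{ij}$ to $\sum_A\int_0^{\rho/2}X_A(a)\,da$. This sum is at most $2KT$, and there are at least $m/3$ pairs. Hence there are a pair $(A,A')$ and radii $a\le\rho/8$ and $3\rho/8\le a'<\rho/2$ with
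$$\mathbb EX_A(a),\ \mathbb EX_A(a')\le\bar X:=\frac{48KT}{m\rho}.$$
Give the polynomials of $A$ to Alice and those of $A'$ to Bob. Treat all other data as shared randomness.

Suppose that $T\le c'\psi$ for a small constant $c'$. By (11), a flight's transporter, endpoints, departure time and payload can be written in $O(B)$ bits. We give two simulations. In both, a player who can compute the server's output announces the $q$ decoded pointers in one final round.

*Step 4: simulation by crossings.* Alice simulates $U_a$ and Bob simulates its complement. Each announces the next slot at which their side would launch a crossing flight, assuming that the other side launches no further ones. Flights take at least one slot, so both simulations are correct through the earlier of the two announced slots. In a second round, they announce the crossing flights of that slot. They repeat this until neither has a flight to report.

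This takes at most $2X_A(a)+2$ rounds. Stopping when $X_A(a)$ exceeds $10\bar X$ loses probability at most $1/10$ and leaves at most $20\bar X+2$ rounds.

*Step 5: simulation by time.* Alice is responsible for $U_a$, and Bob for the complement $V$ of $U_{a'}$. The remaining sites hold no private input. The distance between $U_a$ and $V$ is at least $h=\lceil\rho/4\rceil$. Divide time into phases of $h$ slots.

Suppose that both players know all flights that left $U_a$ or $V$ before the current phase. By the triangle inequality, a flight leaving $V$ during the phase cannot affect $U_a$ during that phase, even through relays. Alice can therefore compute all flights leaving $U_a$ in the phase. She does so by simulating every site outside $V$ as though $V$ launched nothing further. Bob proceeds symmetrically, and they exchange their lists in one round. This takes at most $4T/\rho+2$ rounds.

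*Step 6: the contradiction.* The first term in (1) gives $T=O(c')\rho(1+m/K)r$. If $m\ge K$, then $\bar X=O(c'r)$, and we use Step 4. If $m<K$, then $T/\rho=O(c'r)$, and we use Step 5. Either way there are at most $r-1$ rounds.

The second term in (1) gives $\bar X\le48c'q\ell$. The expected length is therefore
$$O\big(B(\bar X+1)+r+qw\big)=O(c'qs+B+r+qw).$$
This is at most $qMw/100$, because $c'$ is small while $qs/B=q\ell$ and $M/r$ are large. The simulation succeeds with probability at least $2/3-1/10$, contradicting Lemma 5. ∎

**Remark 1.** Under (11), Theorems 2 and 3 determine the worst-case training time up to a factor $\kappa^\delta\,\mathrm{polylog}$.

**Remark 2.** If $\ell\ge K\sqrt\kappa$, taking $q=1$ shows that $\Psi_\infty\le2\Psi$. For such datasets, and under (11), FedHaul-Grad is almost optimal even among protocols that may move raw data.

## VII. Examples

**Corollary 1.** Let $N\ge4$, with the server adjacent to an end or a corner of the layout.

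1. For equally spaced clients on a line and any $K$,
$$\Psi=\Theta\Big(D\big[1+\min\{\sqrt\kappa,\ (\kappa\ell/K)^{1/3},\ N\ell/K\}\big]\Big).$$
2. For a $\sqrt N\times\sqrt N$ grid with rectilinear distances and $K=1$,
$$\Psi=\Theta\Big(D\big[\sqrt N+\min\{\sqrt\kappa,\ (\kappa N)^{1/4}\sqrt\ell,\ N\ell\}\big]\Big).$$
3. If travel times are within a constant factor of Euclidean distances in the plane, then for every placement and every $K$,
$$\Psi_\infty=O\big(D(\sqrt N/K+\sqrt\kappa)\big).$$

*Proof.* Balancing at $q=(x/u^2)^{1/3}$ and restricting to $\{1,\dots,n\}$ gives
$$\max_q\min\{\sqrt{x/q},\ qu\}=\Theta\big(\min\{\sqrt x,\ (xu)^{1/3},\ nu\}\big). \tag{12}$$

On the line, $\Delta=\Theta(D)$, and every packing has $m\rho\le2D$ and $n\le N$. The two outer thirds form a packing with $\rho=\Omega(D)$ and $n=\Omega(N)$. Item 1 follows from (12) with $u=\ell/K$.

In the plane, $\mathrm{MST}=O(D\sqrt N)$, and every packing has $\rho=O(D/\sqrt m)$ and $n\le N/m$. This gives item 3.

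On the grid, the bound on $\mathrm{MST}$ is tight. Separated subsquares attain the bounds on $\rho$ and $n$, up to constants, for every square number $m\in[4,N]$. By (12), the largest packing value is of order
$$D\max_{1\le m\le N}\min\{\sqrt\kappa,\ (\kappa\ell)^{1/3}m^{1/6},\ N\ell\,m^{-1/2}\}.$$
The last two terms meet at $m=N^{3/2}\ell/\sqrt\kappa$, where they equal $(\kappa N)^{1/4}\sqrt\ell$. Restricting this value of $m$ to $[1,N]$ gives item 2. ∎

The following comparisons omit $\kappa^\delta$ and logarithmic factors.

**Impact of routes.** On the grid with $K=1$ and $\kappa\ge N$, accelerated gradient descent over full tours takes $D\sqrt{N\kappa}$. Mini-batch Katyusha [6], with a separate tour for each batch of $\sqrt N$ random clients, takes $DN^{1/4}\sqrt\kappa$. FedHaul-Grad takes $D\sqrt\kappa$.

**Impact of payload.** Take $K=\ell=1$ and $\kappa=N^2$. FedHaul-Grad and full centralization both take $DN$. FedHaul-Data takes $DN^{2/3}$ on the line and $DN^{3/4}$ on the grid. Under (11), neither exponent can be improved.

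**Impact of fleet size.** In the middle regime on the line, $\Psi$ decreases only as $K^{-1/3}$.

## VIII. Conclusion

For smooth convex losses with a ridge regularizer, one packing quantity governs the travel time of FL with mobile transporters. FedHaul attains it up to $\kappa^\delta\,\mathrm{polylog}$ by reusing nested client samples and choosing separate hubs for each. Under condition (11), no choice of routes, encodings or local computations improves on it by more than a constant in the worst case. The results do not cover the non-convex losses or the limited computing speed considered in [1]. Those settings, and the removal of the factor $\kappa^\delta$, are not settled here.
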